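# Rare Delusions and Lasting Disagreement in Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many players with a common delusional prior report their probabilities of an event along the links of a strongly connected directed network, until the reports teach them nothing more. We ask how much expected disagreement can remain, in the worst case over finite belief structures, if the probability that anyone is deluded is at most $\varepsilon$. For every fixed network the answer is $\varepsilon^{1/p+o(1)}$, where $p\in[1,2]$ is determined by the $L_p$ spaces in which the network has a certain orthogonal representation. The exponents $1/p$ that occur are dense in $[1/2,1]$, and some are irrational. On a directed ring of three or more players the exact order is $\sqrt\varepsilon$, even if only one player is ever deluded.

### General Terms

Theory

## 1. INTRODUCTION

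Bayesian players who share a prior and keep exchanging opinions end up agreeing. They need not speak in public: it is enough that each player's reports can reach every other player through intermediaries. This conclusion assumes that nobody ever rules out the true state. [Hellman (2013a)] drops that assumption, introduces *delusional priors*, and shows by example that one trader's mistake can spread to another. A delusional prior may give positive weight to the states at which a player is mistaken, so it measures how often mistakes occur. We ask how much lasting disagreement a given frequency of mistakes can sustain.

Suppose that Bob reports to Anne, Anne reports to Carol, and Carol reports to Bob. There are six equally likely states, and the reports are probabilities of $H=\{1,2,4\}$. The partitions are

$$\Pi_A=123456,\qquad \Pi_B=\Pi_C=123|456.$$

Anne says $1/2$, and Carol says $2/3$ or $1/3$. Bob has a blind spot: he always rules out states 1 and 6. He therefore always says $1/2$, and no report tells its recipient anything new. Anne and Carol make no mistakes, yet they disagree forever.

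By changing the weights of the states we can make the gap between Anne and Carol a small number $\delta$, with Bob deluded with probability $2\delta$. One might expect this proportion to be typical, and if all links run both ways then disagreement is indeed at most proportional to delusion. On the triangle, however, there are structures in which Bob is deluded with probability only of order $\delta^2$, while Anne and Carol differ by $\delta$ with probability at least $1/6$. Nearly all of this disagreement occurs at states where nobody is mistaken.

Our main result, Theorem 1, finds the corresponding exponent for every strongly connected network. Represent the players by vectors, and require that whenever two players hear a common group, the differences within that group be orthogonal to the difference between the two listeners. The exponent is $1/p$, where $p\le 2$ is the largest number for which this can be done non-trivially in $L_p$. Theorem 2 gives the exact order for rings. Theorem 3 shows that every rational number between $1/2$ and $1$ is the exponent of some network, as is $\log 3/\log 6$.

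Agreement without mistakes is due to [Aumann (1976)] and [Geanakoplos and Polemarchakis (1982)], and in networks to [Parikh and Krasucki (1990)]. The special role of two-way links appears in [Krasucki (1996)]. [Aaronson (2005)] bounds the time to approximate agreement by a mean-square argument, which [Collina et al. (2024)] extend to calibrated forecasters. Our Proposition 1(c) is a version of that argument.

The closest robustness results concern opinions that are commonly known, or nearly so. [Hellman (2013b)] bounds disagreement linearly in the distance from a common prior; see also [Gizatulina and Hellman (2019)]. [Monderer and Samet (1989)] and [Pawlowitsch et al. (2026)] weaken common knowledge. In a directed network, the end of communication need not make opinions even approximately common knowledge, and we will see that linear bounds can then fail. The longer version [Hellman (2012)] of our starting point also considers communication without the truth axiom. We know of no earlier work that determines how the degree of robustness depends on the network.

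## 2. PRELIMINARIES

### 2.1 Belief Structures and Delusion

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of players, and let $\Omega$ be a finite state space. Following [Hellman (2013a)], a KD45 *belief structure* gives each player a partition $\Pi_i$ and a possibility function $b_i$. The function $b_i$ is constant on the cells of $\Pi_i$ and satisfies $\emptyset\ne b_i(\omega)\subseteq\Pi_i(\omega)$. Player $i$ is *deluded* on the event

$$D_i=\{\omega:\omega\notin b_i(\omega)\}.$$

The structure satisfies *interpersonal belief credibility* if $\bigcap_i b_i(\omega)\neq\emptyset$ for all $\omega$.

Every structure below comes with a *common delusional prior* $\mu$ of full support, meaning that the belief of $i$ at $\omega$ is $\mu(\cdot\mid b_i(\omega))$. It also comes with an event $H$, whose indicator is denoted $\theta$. The *opinion* of player $i$ is

$$q_i(\omega)=\mu(H\mid b_i(\omega)).$$

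The *delusion rate* is $\mu(\bigcup_iD_i)$.

### 2.2 Networks

A *network* $G$ specifies for each player $i$ the set $N_i\subseteq I$ of players whom $i$ *hears*, with $i\in N_i$. It is *strongly connected* if any player can be reached from any other by following these links. The *directed ring* has $N_i=\{i-1,i\}$, with indices modulo $n$.

*Definition 1.* A structure is *settled* for $G$ if $q_j$ is $\Pi_i$-measurable whenever $j\in N_i$. ♦

Settled structures are the end points of dialogues. When $j$ reports to $i$, split each cell of $\Pi_i$ according to the value of $q_j$. In each new cell, let $i$ keep the states that he previously considered possible, or adopt the whole new cell if there are none. This never enlarges $D_i$. Since $\Omega$ is finite, a dialogue that uses every link infinitely often reaches a settled structure. Conversely, reports leave a settled structure unchanged.

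*Definition 2.* For $z\in\mathbb R^I$ let $\operatorname{osc}z=\max_iz_i-\min_iz_i$. The *lasting disagreement* $\Delta_G(\varepsilon)$ is the supremum of $E_\mu[\operatorname{osc}q]$ over all structures that are settled for $G$ and have delusion rate at most $\varepsilon$. ♦

Throughout, the network is fixed and $\varepsilon$ tends to zero. Positive constants $\kappa, C$ may depend on the network and on the exponent under discussion, but never on $\Omega$ or $\varepsilon$.

## 3. LINEAR AND SQUARE-ROOT BOUNDS

Suppose that the delusion rate is at most $\varepsilon$ and that $g$ is $\Pi_i$-measurable. The function $g\cdot(q_i-\theta)$ integrates to zero over every set $b_i(\omega)$, and these sets partition $\Omega\setminus D_i$. Hence

$$|E_\mu[g\cdot(q_i-\theta)]|\le\varepsilon\max|g|. \tag{1}$$

In a settled structure, any function $h$ of the opinions of the players in $N_c\cap N_d$ is measurable for both $c$ and $d$. Subtracting two instances of (1) gives

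$$|E_\mu[h\cdot(q_c-q_d)]|\le2\varepsilon\max|h|. \tag{2}$$

PROPOSITION 1. *Let $0\le\varepsilon<1/2$.*

*(a) For every network, $\Delta_G(\varepsilon)\ge\varepsilon$.*

*(b) If the two-way links of $G$ connect all the players, then $\Delta_G(\varepsilon)\le2(n-1)\varepsilon$.*

*(c) If $G$ is strongly connected, then $\Delta_G(\varepsilon)\le C\sqrt\varepsilon$. For the directed ring one may take $C=n\sqrt2$.*

Hellman calls a structure *non-singular* if all the sets $D_i$ coincide. Delete this common set from a non-singular settled structure and apply (c) with $\varepsilon=0$. It follows that, on a strongly connected network, the players agree wherever they are not deluded. Disagreement of larger order than $\varepsilon$ therefore requires states at which some players err and others do not.

## 4. ORTHOGONAL CONFIGURATIONS

Let $1<p\le2$, and let $L_p$ denote the real $L_p$ space of some probability space. Write $x^{\langle s\rangle}=|x|^s\operatorname{sign}x$. A vector $u$ is *orthogonal* to $w$ in the sense of Birkhoff and James, written $u\perp w$, if $\|u+sw\|\ge\|u\|$ for all real $s$ (see [James (1947)]). Differentiating at $s=0$ shows that

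$$u\perp w\iff\int u^{\langle p-1\rangle}w=0. \tag{3}$$

The relation is linear in $w$, but for $p\neq2$ it is not symmetric.

For distinct players $c,d$, let $T_{cd}$ be the space of vectors $t\in\mathbb R^I$ that vanish outside $N_c\cap N_d$ and whose coordinates sum to zero.

*Definition 3.* An *$L_p$ configuration* of $G$ is a family $(v_i)_{i\in I}$ in $L_p$ such that

$$\sum_jt_jv_j\ \perp\ v_c-v_d\qquad\text{for all }c\ne d\text{ and all }t\in T_{cd}.$$

It is *trivial* if all the $v_i$ are equal. The *index* $p(G)$ is the supremum of the numbers $p\in(1,2]$ for which $G$ has a non-trivial $L_p$ configuration. If there are no such numbers, $p(G)=1$. ♦

If $c$ and $d$ hear each other, then $v_c-v_d$ is orthogonal to itself, so $v_c=v_d$. If $N_c\cap N_d$ has at most one element, the pair imposes no condition.

EXAMPLE 1. *Arrange the players in a circle, and let each hear his $k$ predecessors, where $1\le k<n$. The index is $2$ if $k<n/2$, and $1$ otherwise.*

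*Suppose that $k<n/2$. Take orthonormal vectors $e_1,\dots,e_k$, and let the steps $v_i-v_{i-1}$ around the circle be*

$$e_1,\dots,e_k,-e_1,\dots,-e_k,0,\dots,0.$$

*Any $k$ consecutive steps are pairwise orthogonal. Two players hear someone in common only if they can be labelled $d-j$ and $d$ with $1\le j\le k$, and then both hear exactly $d-k,\dots,d-j$. The differences within this group use the first $k-j$ of the $k$ steps ending at $d$, while $v_d-v_{d-j}$ is the sum of the last $j$. So this is an $L_2$ configuration.*

*Suppose that $k\ge n/2$. Then $i$ and $i+k$ hear each other, so $v_i=v_{i+k}$ for all $i$. Players $i$ and $i+1$ both hear $i+1-k$ and $i$. Thus $v_{i+1}-v_i=v_{i+1-k}-v_i$ is orthogonal to itself, and every configuration is trivial.* ♦

## 5. LASTING DISAGREEMENT

### 5.1 The Exponent of a Network

THEOREM 1. *Let $G$ be strongly connected, and let $p=p(G)$. Then*

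$$\lim_{\varepsilon\to0}\frac{\log\Delta_G(\varepsilon)}{\log\varepsilon}=\frac1p .$$

*More precisely, the following hold for all sufficiently small $\varepsilon$.*

*(a) For each $r\in(p,2]$, $\Delta_G(\varepsilon)\le C_r\,\varepsilon^{1/r}$.*

*(b) If $1<p<2$, then $\Delta_G(\varepsilon)\ge\kappa\,\varepsilon^{1/p}$. If $p=2$, then $\Delta_G(\varepsilon)\ge\kappa\,(\varepsilon/\log(1/\varepsilon))^{1/2}$.*

*The bounds in (b) are achieved by structures that satisfy interpersonal belief credibility, and in which two fixed players differ by at least the stated amount with probability at least $1/5$.*

Both halves are statements about bets. If there is no non-trivial $L_r$ configuration, separation produces bets between pairs of players, with stakes of degree $r-1$ in the differences that both observe, whose total perceived gain is at least $(\operatorname{osc}q)^r$. Inequality (2) bounds the expectation of this gain. If there is a non-trivial $L_p$ configuration, it defines a $p$-stable random pattern of disagreement against which such bets are almost useless. A minimax argument then yields a belief structure with a small delusion rate.

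Theorem 1 also applies to S5 knowledge with almost common priors. Suppose that each player has his own standard prior, giving positive weight to each of his cells, and within total variation distance $\varepsilon$ of $\mu$. Then (1) holds with $2\varepsilon$ in place of $\varepsilon$, so the upper bounds remain valid. In our examples, $\mu(\cdot\mid\Omega\setminus D_i)$ is such a prior for player $i$, so the lower bounds remain valid too.

### 5.2 One Deluded Player

The structures in Theorem 1 may have several deluded players. On a ring one is enough, and the logarithm can be removed.

THEOREM 2. *Let $G$ be the directed ring with $n\ge3$ players. For all sufficiently small $\varepsilon$,*

$$\kappa\sqrt\varepsilon\le\Delta_G(\varepsilon)\le n\sqrt{2\varepsilon}.$$

*Moreover, for any two distinct players $i,j$ there is a settled structure in which only player 1 is ever deluded, $\mu(D_1)\le\varepsilon$, and*

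$$\mu\big(|q_i-q_j|\ge\kappa\sqrt\varepsilon\big)\ge1/6.$$

Taking $n=3$, with Bob as player 1, gives the claim made in the introduction.

### 5.3 Intermediate Exponents

The examples so far might suggest that the exponent is always $1/2$ or $1$. This is false.

THEOREM 3. *For all integers $\alpha>\beta\ge2$ there is a strongly connected network $G$ with*

$$\Delta_G(\varepsilon)=\varepsilon^{\frac{\log\alpha}{\log(\alpha\beta)}+o(1)}.$$

Taking $\alpha$ and $\beta$ to be powers of 2 gives every rational exponent in $(1/2,1)$. Taking $\alpha=3$ and $\beta=2$ gives the irrational exponent $\log3/\log6$.

For a general network, Theorem 1 determines the exponent but not the exact order. In particular, we do not know whether its logarithm is ever necessary.

## 6. REFERENCES

[Aaronson (2005)] Aaronson, S. (2005), The Complexity of Agreement, *Proc. 37th ACM STOC*, 634–643.

[Arieli et al. (2021)] Arieli, I., Y. Babichenko, F. Sandomirskiy, and O. Tamuz (2021), Feasible Joint Posterior Beliefs, *Journal of Political Economy*, 129, 2546–2594.

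[Aumann (1976)] Aumann, R. J. (1976), Agreeing to Disagree, *Ann. Statist.*, 4, 1236–1239.

[Collina et al. (2024)] Collina, N., S. Goel, V. Gupta, and A. Roth (2024), Tractable Agreement Protocols, arXiv:2411.19791.

[Geanakoplos and Polemarchakis (1982)] Geanakoplos, J., and H. Polemarchakis (1982), We Can't Disagree Forever, *Journal of Economic Theory*, 28, 192–200.

[Gizatulina and Hellman (2019)] Gizatulina, A., and Z. Hellman (2019), No Trade and Yes Trade Theorems for Heterogeneous Priors, *Journal of Economic Theory*, 182, 161–184.

[Hanner (1956)] Hanner, O. (1956), On the Uniform Convexity of $L^p$ and $l^p$, *Ark. Mat.*, 3, 239–244.

[Hellman (2012)] Hellman, Z. (2012), Deludedly Agreeing to Agree, *Center for the Study of Rationality, Discussion Paper 605*.

[Hellman (2013a)] Hellman, Z. (2013), Deludedly Agreeing to Agree, *Proc. TARK 2013*, 105–110.

[Hellman (2013b)] Hellman, Z. (2013), Almost Common Priors, *Int. J. Game Theory*, 42, 399–410.

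[Hoeffding (1948)] Hoeffding, W. (1948), A Class of Statistics with Asymptotically Normal Distribution, *Ann. Math. Statist.*, 19, 293–325.

[James (1947)] James, R. C. (1947), Orthogonality and Linear Functionals in Normed Linear Spaces, *Trans. Amer. Math. Soc.*, 61, 265–292.

[Krasucki (1996)] Krasucki, P. (1996), Protocols Forcing Consensus, *Journal of Economic Theory*, 70, 266–272.

[Monderer and Samet (1989)] Monderer, D., and D. Samet (1989), Approximating Common Knowledge with Common Beliefs, *Games and Economic Behavior*, 1, 170–190.

[Morris (1994)] Morris, S. (1994), Trade with Heterogeneous Prior Beliefs and Asymmetric Information, *Econometrica*, 62, 1327–1347.

[Parikh and Krasucki (1990)] Parikh, R., and P. Krasucki (1990), Communication, Consensus, and Knowledge, *Journal of Economic Theory*, 52, 178–189.

[Pawlowitsch et al. (2026)] Pawlowitsch, C., S. Schrott, and D. Toneian (2026), Delta-Epsilon-Common Knowledge and Quantitative Agreement Theorems, arXiv:2606.11902.

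[Samet (1998)] Samet, D. (1998), Common Priors and Separation of Convex Sets, *Games and Economic Behavior*, 24, 172–174.

[Samorodnitsky and Taqqu (1994)] Samorodnitsky, G., and M. S. Taqqu (1994), *Stable Non-Gaussian Random Processes*, Chapman and Hall.

## APPENDIX

**Proof of Proposition 1.** (a) Assume $\varepsilon>0$. Take three states with weights $\varepsilon,\varepsilon,1-2\varepsilon$, the common partition $12|3$, and $H=\{1\}$. Let player 1 be deluded at state 1, with no other delusion. Then $\operatorname{osc}q=1/2$ on the first cell and $\operatorname{osc}q=0$ on the second.

(b) On a two-way link, (2) with $h=\operatorname{sign}(q_c-q_d)$ gives $E_\mu|q_c-q_d|\le2\varepsilon$. Sum over a spanning tree.

(c) Take a closed walk $i_0,\dots,i_\ell=i_0$ that visits every player, with $i_s$ hearing $i_{s-1}$. Put $g_s=q_{i_s}-q_{i_{s-1}}$. Then

$$\sum_sg_s\cdot(q_{i_s}-\theta)=\tfrac12\sum_sg_s^2.$$

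By (1), $E_\mu\sum_sg_s^2\le2\ell\varepsilon$. Since $\operatorname{osc}q\le\sum_s|g_s|$, the Cauchy–Schwarz inequality gives $E_\mu\operatorname{osc}q\le\ell\sqrt{2\varepsilon}$. ∎

**Proof of Theorem 1.** The first lemma gives the upper bound. The next four prepare the lower bound.

LEMMA 1. *For $1<p\le2$, exactly one of the following holds.*

*(i) $G$ has a non-trivial $L_p$ configuration.*

*(ii) Some finite linear combination $\Psi$ of the functions*

$$z\mapsto (t\cdot z)^{\langle p-1\rangle}(z_c-z_d),\qquad c\neq d,\ t\in T_{cd},$$

*satisfies $\Psi(z)\ge(\operatorname{osc}z)^p$ on $\mathbb R^I$.*

*The set of $p$ satisfying (ii) is open in $(1,2]$.*

**Proof.** The functions in (ii) are homogeneous of degree $p$ and are unchanged by adding a constant to all coordinates. So (ii) is equivalent to the existence of a combination that is strictly positive on the compact set

$$\Sigma=\{z:z_1=0,\ \operatorname{osc}z=1\}.$$

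Such a combination stays strictly positive under small changes of $p$, which proves openness.

If (ii) holds and $v$ is a configuration, then (3) gives $\int\Psi(v)=0$, so $v$ is trivial. If (ii) fails, the span of these functions misses the open cone of strictly positive functions in $C(\Sigma)$. By the Hahn–Banach and Riesz theorems, some probability measure $\sigma$ on $\Sigma$ annihilates the span. By (3), the coordinate functions then form a configuration in $L_p(\sigma)$. It is non-trivial because $\operatorname{osc}z=1$ on $\Sigma$. ∎

Let $r\in(p(G),2]$, and take $\Psi$ from Lemma 1 for the exponent $r$. Applying (2) to each term gives

$$E_\mu(\operatorname{osc}q)^r\le E_\mu\Psi(q)\le C\varepsilon.$$

Jensen's inequality proves part (a). The openness in Lemma 1 also shows that the supremum defining $p(G)$ is attained whenever $p(G)>1$.

For the lower bound we first construct a joint distribution of opinions and outcomes.

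*Definition 4.* Let $P$ be a finitely supported distribution of pairs $(q,\theta)\in[0,1]^I\times\{0,1\}$. The *calibration error* of player $i$ is

$$\operatorname{err}_i(P)=\sum_y\big|E_P[\,q_i-\theta\,;\ q_{N_i}=y\,]\big|,$$

where $q_{N_i}=(q_j)_{j\in N_i}$ and $E[f;A]$ means $E[f1_A]$. ♦

LEMMA 2. *Suppose that all opinions in the support of $P$ lie in $[1/8,7/8]$, and that $P(q,0)>0$ if and only if $P(q,1)>0$. Then there is a settled structure satisfying interpersonal belief credibility in which $(q,\theta)$ has distribution $P$ and $\mu(D_i)\le8\operatorname{err}_i(P)$ for every $i$.*

**Proof.** Fix $i$ and a value $y$ of $q_{N_i}$ that has positive probability. Let $m_0,m_1>0$ be the masses of $\{q_{N_i}=y\}$ with $\theta=0$ and $\theta=1$. Put

$$e=y_im_0-(1-y_i)m_1=E_P[\,q_i-\theta;\ q_{N_i}=y\,].$$

If $e\ge0$, discard mass $e/y_i<m_0$ proportionally from the part with $\theta=0$. If $e<0$, discard mass $|e|/(1-y_i)<m_1$ proportionally from the part with $\theta=1$. At most $8|e|$ is discarded, and the conditional probability of $\theta=1$ in what remains is $y_i$. Doing this for every $y$ defines the fraction $f_i(q,\theta)\in(0,1]$ of each atom that player $i$ retains.

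Adjoin an independent variable $U$, uniform on $(0,1]$, and cut $(0,1]$ into intervals at the finitely many values of the $f_i$. A state consists of a pair $(q,\theta)$ in the support of $P$ and the interval containing $U$. Let $\mu$ be the resulting distribution, and let $H=\{\theta=1\}$. Let $\Pi_i$ be generated by $q_{N_i}$, and put

$$b_i(\omega)=\Pi_i(\omega)\cap\{U\le f_i\}.$$

The opinion of $i$ is then $q_i$, so the structure is settled, and $\mu(D_i)$ is the total mass discarded by $i$. The state with the same $(q,\theta)$ as $\omega$ and the lowest interval belongs to every $b_i(\omega)$. ∎

*Definition 5.* Let $\Gamma\subset[1/4,3/4]$ be finite. A family of functions $(g_i)_{i\in I}$ of $q$ is *local* if each $g_i$ depends only on $q_{N_i}$. A *book* is a local family of functions $\Gamma^I\to[-1,1]$. Put

$$V_g(q,x)=\sum_ig_i(q)(q_i-x),\qquad S_g(q)=\sum_ig_i(q).$$

The book is *$\lambda$-safe* if $V_g(q,\theta)\ge-\lambda$ on $\Gamma^I\times\{0,1\}$. ♦

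Thus $V_g(q,\theta)$ is the profit from selling each player $g_i$ claims on $H$ at the price $q_i$. The function $V_g(q,\cdot)$ is affine with slope $-S_g(q)$. For a $\lambda$-safe book it is at least $-\lambda$ on $[0,1]$, and therefore

$$|S_g(q)|\le4\big(V_g(q,x)+\lambda\big)\qquad\text{for all }x\in[1/4,3/4]. \tag{4}$$

The next lemma adapts the duality between priors and bets of [Morris (1994)] and [Samet (1998)]. [Arieli et al. (2021)] use this duality for distributions of posteriors.

LEMMA 3. *Let $A\subseteq\Gamma^I$ and $\lambda>0$. Suppose that for every $\lambda$-safe book $g$ there is a distribution $P'$ on $\Gamma^I\times\{0,1\}$ with $P'(q\in A)\ge1/2$ and $E_{P'}V_g\le\lambda/4$. Then there is a distribution $P$ of full support on $\Gamma^I\times\{0,1\}$ with*

$$P(q\in A)\ge1/5,\qquad\sum_i\operatorname{err}_i(P)\le\lambda.$$

**Proof.** Consider the zero-sum game in which the maximiser chooses $P$, the minimiser chooses a book $g$, and the payoff is $\lambda P(q\in A)-E_PV_g$. Against a $\lambda$-safe book, the hypothesis gives a payoff of at least $\lambda/4$. Against any other book, a point mass gives more than $\lambda$.

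Both strategy sets are compact and convex, and the payoff is affine in each variable. Also $\max_gE_PV_g=\sum_i\operatorname{err}_i(P)$. By the minimax theorem, some $P$ satisfies

$$\lambda P(q\in A)-\sum_i\operatorname{err}_i(P)\ge\lambda/4.$$

Hence $P(q\in A)\ge1/4$, and the total error is at most $3\lambda/4$. Mix $P$ with a sufficiently small multiple of the uniform distribution. ∎

A book whose stakes nearly cancel is close to a collection of bets between pairs. The proof uses inclusion–exclusion in the manner of [Hoeffding (1948)].

LEMMA 4. *Let $K$ be a non-empty set, and let $(g_i)$ be a local family on $K^I$ with $|g_i|\le M$ and $|\sum_ig_i|\le\eta$. There are functions $h_{cd}=-h_{dc}$, for $c\ne d$, depending only on $q_{N_c\cap N_d}$, such that*

$$|h_{cd}|\le3^nM,\qquad\Big|g_c-\sum_{d\ne c}h_{cd}\Big|\le3^n\eta.$$

**Proof.** Fix a point $x\in K$. For $R\subseteq I$, let $q^R$ agree with $q$ on $R$ and equal $x$ elsewhere. For a function $f$ on $K^I$ put

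$$f^{[R]}(q)=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}f(q^{R'}).$$

Then $f=\sum_Rf^{[R]}$, the function $f^{[R]}$ depends only on $q_R$, and $|f^{[R]}|\le2^{|R|}\sup|f|$. Moreover $g_i^{[R]}=0$ unless $R\subseteq N_i$.

For every $R$ contained in some $N_i$, choose a player $o(R)$ with $R\subseteq N_{o(R)}$. Define

$$h_{cd}=\sum_{R:\,o(R)=d}g_c^{[R]}-\sum_{R:\,o(R)=c}g_d^{[R]}.$$

Every non-zero term has $R\subseteq N_c\cap N_d$, and

$$g_c-\sum_{d\ne c}h_{cd}=\sum_{R:\,o(R)=c}\Big(\sum_ig_i\Big)^{[R]}.$$

Both bounds follow from $\sum_R2^{|R|}=3^n$. ∎

The functions $h_{cd}$ are Borel if the $g_i$ are.

We use two standard facts from [Samorodnitsky and Taqqu (1994), Chapters 1–3]. First, for $v_1,\dots,v_n\in L_p$ with $1<p\le2$, there is a random vector $Z$ with

$$E\,e^{\mathrm i\,t\cdot Z}=\exp\Big(-\Big\|\sum_jt_jv_j\Big\|_p^p\Big).$$

Second, its coordinates are symmetric $p$-stable. They satisfy $\Pr(|Z_j|>s)\le Cs^{-p}$, so they are integrable, and for $p=2$ they are Gaussian. The link between James orthogonality and regression of stable variables, which is the first step below, is also classical and is treated in that book.

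LEMMA 5. *Let $Z$ be associated in this way with an $L_p$ configuration of $G$. Let $Y=\delta Z$ with $\delta>0$, and let $W=\max_j|Y_j|$. Let $X$ be independent of $Y$ and uniform on an interval of length $L$, and put $Q=X\mathbf 1+Y$. If $h$ is a Borel function of the coordinates in $N_c\cap N_d$ and $|h|\le M$, then*

$$\big|E[\,h(Q)(Y_c-Y_d);\ W\le L\,]\big|\le\frac{6M}{L}\,E[W\min(W,L)].$$

**Proof.** Let $t\in T_{cd}$. By orthogonality, the function

$$s\mapsto E\,e^{\mathrm i(t\cdot Z+s(Z_c-Z_d))}=\exp\Big(-\Big\|\sum_jt_jv_j+s(v_c-v_d)\Big\|_p^p\Big)$$

is maximal at $s=0$. Differentiating there gives

$$E[(Z_c-Z_d)e^{\mathrm i\,t\cdot Z}]=0.$$

In particular $E[Z_c-Z_d]=0$.

Suppose that $N_c\cap N_d$ contains a player $j$. By uniqueness of Fourier transforms, $Y_c-Y_d$ has conditional mean zero given $(Y_l-Y_j)_{l\in N_c\cap N_d}$. With $Q'=Q-Y_j\mathbf 1$, this yields

$$E[h(Q')(Y_c-Y_d)]=0.$$

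Given $Y$, the laws of $Q$ and $Q'$ are at total variation distance at most $\min(1,W/L)$, because they differ by a shift of $X$ by $Y_j$. Since $|Y_c-Y_d|\le2W$,

$$|E[h(Q)(Y_c-Y_d)]|\le4M\,E[W\min(1,W/L)].$$

This also holds if $N_c\cap N_d$ is empty, as $h$ is then constant. Removing the event $W>L$ changes the expectation by at most $2M\,E[W;W>L]$. ∎

**Completion of the proof of Theorem 1.** Suppose that $p=p(G)>1$. Take an $L_p$ configuration with $v_i\ne v_j$ for some $i,j$. Multiply it by a constant so that $\Pr(|Z_i-Z_j|\ge2)\ge3/4$.

*Step 1: a trial distribution.* Bisect $J_0=[7/16,9/16)$ repeatedly. An interval $J$ of generation $k$ has length $L_k=2^{-k-3}$. Put $J^+=J+[-L_k,L_k]$. These enlarged intervals lie in $[1/4,3/4]$, and that of a child lies in that of its parent.

Let $m$ be large and put $\delta=L_m$. Let $\Gamma$ consist of the multiples of $\delta^2$ in $[1/4,3/4]$, and write $\lfloor\cdot\rfloor$ for coordinatewise rounding down to $\Gamma$. Take $Y,W,X,Q$ as in Lemma 5, with $X$ uniform on $J_0$. Define $P'$ by setting

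$$q=\begin{cases}\lfloor Q\rfloor&\text{if }W\le L_0,\\ \lfloor X\rfloor\mathbf 1&\text{otherwise,}\end{cases}$$

and, given $(X,Y)$, letting $\theta=1$ with probability $X$. For large $m$, the event $A=\{|q_i-q_j|\ge\delta\}$ has probability at least $1/2$.

Let $g$ be a $\lambda$-safe book with $\lambda\le\delta$. The constants below do not depend on $g$, $\lambda$ or $m$. Extend $g$ to $[1/4,3/4]^I$ by rounding. Then

$$E_{P'}V_g=E\Big[\sum_cg_c(Q)Y_c;\ W\le L_0\Big]+O(\delta^2). \tag{5}$$

*Step 2: decomposing the book by scale.* Let $J$ have generation $k\le m$. Inequality (4), with $x=\lfloor q_1\rfloor$, gives $|S_g|\le CL_k$ on $(J^+)^I$. By Lemma 4 there is a local family $g^J$ on this cube such that

$$\sum_cg^J_c=0,\qquad|g_c-g^J_c|\le CL_k.$$

Put $u^{J_0}=g^{J_0}$. For $k\geq1$, put $u^J=g^J-g^{\hat J}$ on $(J^+)^I$, where $\hat J$ is the parent of $J$. Each $u^J$ is local, sums to zero, and is bounded by $CL_k$. Applying Lemma 4 with $\eta=0$ gives

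$$\sum_cu^J_c(Q)Y_c=\sum_{c<d}h^J_{cd}(Q)(Y_c-Y_d)\qquad\text{whenever }Q\in(J^+)^I,$$

with $|h^J_{cd}|\le CL_k$. Regard $h^J_{cd}$ as a function of the coordinates in $N_c\cap N_d$, and extend it by zero.

Let $J_k$ be the interval of generation $k$ that contains $X$. Conditional on $J_k$, the variable $X$ is uniform on $J_k$ and independent of $Y$. If $W\le L_k$, then $Q\in(J_k^+)^I$. Lemma 5 therefore gives

$$\Big|E\Big[\sum_cu^{J_k}_c(Q)Y_c;\ W\le L_k\Big]\Big|\le C\,E[W\min(W,L_k)]. \tag{6}$$

On the event $W\le L_0$, let $\tau$ be the largest $k\le m$ with $W\le L_k$. Then $L_\tau\le\max(\delta,2W)$, and

$$g(Q)=(g-g^{J_\tau})(Q)+\sum_{k=0}^m1_{\{W\le L_k\}}\,u^{J_k}(Q).$$

The first term contributes at most $C\,E[\delta^2+W^2;\,W\le L_0]$ to (5). Together with (6), this gives

$$E_{P'}V_g\le C\delta^2+C\sum_{k=0}^mE[W\min(W,L_k)]. \tag{7}$$

*Step 3: summing the scales.* If $p<2$, then $\Pr(W>s)\le C(\delta/s)^p$, and so

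$$E[W\min(W,L)]=\int_0^L2s\Pr(W>s)\,ds+L\int_L^\infty\Pr(W>s)\,ds\le C\delta^pL^{2-p}.$$

The sum in (7) is then geometric, and $E_{P'}V_g\le C_0\delta^p$. If $p=2$, each term is at most $EW^2\le C\delta^2$, and $E_{P'}V_g\le C_0m\delta^2$.

Choose $\lambda=4C_0\delta^p$ in the first case and $\lambda=4C_0m\delta^2$ in the second. In both cases $\lambda\le\delta$ for large $m$. Lemmas 3 and 2 now give a settled structure satisfying interpersonal belief credibility, with delusion rate at most $8\lambda$ and

$$\mu(|q_i-q_j|\ge\delta)\ge1/5.$$

For small $\varepsilon$, take the least admissible $m$ for which $8\lambda\le\varepsilon$. This proves (b).

The limit in the theorem follows from (a) and (b), together with Proposition 1(a) when $p=1$ and Proposition 1(c) when $p=2$. ∎

**Proof of Theorem 2.** The upper bound is Proposition 1(c). For the lower bound, keep the dyadic intervals of the previous proof and put $\delta=L_m$. Now let $\Gamma$ be the set of endpoints of the intervals of generation $m$.

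*Step 1: a sharper estimate for safe books.* Let $g$ be a $\lambda$-safe book with $\lambda\le\delta$. For an interval $J$ of generation at most $m$, with endpoints $y<y'$, midpoint $x$ and length $L$, put

$$\rho(J)=\frac1L\cdot\frac1{2^n}\sum_{q\in\{y,y'\}^I}V_g(q,x).$$

Suppose that $J$ has generation $k<m$, with children $J'$ and $J''$. Let $K=\{y,x,y'\}$ and $\eta=\max_{K^I}|S_g|$. By (4), $\eta\le CL$. By Lemma 4, for $q\in K^I$ and $x'\in[y,y']$,

$$V_g(q,x')=\sum_{c<d}h_{cd}(q)(q_c-q_d)+O(\eta L). \tag{8}$$

Since $n\ge3$, each $h_{cd}$ depends on at most one coordinate. Suppose that the coordinates of $q$ are independent copies of a $K$-valued variable $\xi$. The expectation of $h_{cd}(q)(q_c-q_d)$ is then $\operatorname{Cov}(h_{cd}(\xi),\xi)$, its negative, or zero, according as that coordinate is $c$, $d$, or neither. Hence the sum in (8) has expectation $\operatorname{Cov}(f(\xi),\xi)$, for one function $f:K\to\mathbb R$ that does not depend on the law of $\xi$.

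Taking $\xi$ uniform on the endpoints of $J$, $J'$ and $J''$ in turn gives

$$\rho(J)=\tfrac14(f(y')-f(y))+O(\eta),$$

$$\rho(J')=\tfrac14(f(x)-f(y))+O(\eta),\qquad\rho(J'')=\tfrac14(f(y')-f(x))+O(\eta).$$

Thus $\rho(J')+\rho(J'')\le\rho(J)+C\eta$.

Taking $\xi$ uniform on $K$ shows that the average of $V_g(q,x)$ over $K^I$ is

$$\tfrac L6(f(y')-f(y))+O(\eta L)=\tfrac23L\rho(J)+O(L^2).$$

Averaging (4) over $K^I$ therefore improves the bound on $\eta$ to

$$\eta\le4\cdot3^n\big(\tfrac23L\rho(J)+CL^2+\lambda\big).$$

Let $s_k$ be the sum of $\rho(J)$ over the intervals of generation $k$. Combining the inequalities above,

$$s_{k+1}\le(1+C_1L_k)s_k+C(L_k+2^k\lambda),$$

with a fixed constant $C_1>0$. We have $s_0\le n$, $\sum_kL_k\le1/4$ and $\sum_{k<m}2^k\lambda\le1/8$. Hence $s_m\le C$.

Define $P'$ as follows. Choose an interval of generation $m$ uniformly, choose the opinions independently and uniformly from its two endpoints, and let $\theta=1$ with probability equal to its midpoint. Then

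$$P'(|q_i-q_j|\ge\delta)=1/2,\qquad E_{P'}V_g=\delta\,2^{-m}s_m\le C_0\delta^2.$$

For large $m$, Lemma 3 applies with $\lambda=4C_0\delta^2$. It gives a distribution $P$ of full support, with total calibration error at most $\lambda$ and $P(|q_i-q_j|\ge\delta)\ge1/5$.

*Step 2: moving all the error to player 1.* Consider a player $l\ge2$ and a pair $(x,y)\in\Gamma^2$ for which

$$e=E_P[\,q_l-\theta;\ q_{l-1}=x,\ q_l=y\,]\ne0.$$

Let $z=7/8$ if $e>0$ and $z=1/8$ if $e<0$, and let $z'=1-z$. Put

$$w=\frac e{z-y}\le8|e|,\qquad w'=w\,\frac{z-x}{x-z'}\le5w.$$

Both numbers are positive, and $wz+w'z'=(w+w')x$. Add the following mass to $P$.

| Mass | Probability of $\theta=1$ | $q_1,\dots,q_{l-1}$ | $q_l$ | $q_{l+1},\dots,q_n$ |
|---|---|---|---|---|
| $w$ | $z$ | $x$ | $y$ | $z$ |
| $w'$ | $z'$ | $x$ | $z'$ | $z'$ |

The first row cancels the error $e$ of player $l$, and the second creates no error for him. Players after $l$ report the correct probability in each row. Players $2,\dots,l-1$ hear $x$ and say $x$ in both rows, which is correct on average. So the only error that can increase is that of player 1, and it increases by at most $w+w'\le48|e|$.

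Make this addition for every $l,x,y$. The total added mass is at most $48\lambda$. After normalising, players $2,\dots,n$ have zero calibration error, and player 1 has error at most $49\lambda$. For large $m$, the event $|q_i-q_j|\ge\delta$ still has probability at least $1/6$.

Lemma 2 gives a settled structure in which only player 1 is ever deluded, with $\mu(D_1)\le C\delta^2$. Choosing the largest admissible $\delta$ with $C\delta^2\le\varepsilon$ completes the proof. ∎

**Proof of Theorem 3.** Let $p=1+\log\beta/\log\alpha\in(1,2)$, so that $\alpha^{p-1}=\beta$. By Theorem 1, it suffices to construct a strongly connected network of index $p$.

*Step 1: the network.* Let $K=\{0,\dots,\alpha\}^2$, regarded as a subset of the plane with the $\ell_p$ norm. Place one player, called a *hub*, at each point of $K$. For every quadruple $(k_1,k_2,k_3,k_4)\in K^4$ with

$$k_1\ne k_2,\qquad k_3\ne k_4,\qquad k_2-k_1\perp k_4-k_3,$$

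add four new players, located at $k_1,\dots,k_4$. Each has a two-way link to the hub at his location. In addition, the third and fourth, called *listeners*, both hear the first and second. There are no other links.

Horizontal vectors are orthogonal to vertical ones. So any two points of $K$ occur as $k_1$ and $k_3$ in some quadruple, and the network is strongly connected.

Only listeners hear players at more than one location. Listeners from different quadruples hear at most one player in common. The two listeners of one quadruple hear in common exactly its first two players. Consequently, assigning to each player his location gives a non-trivial $L_p$ configuration, and $p(G)\ge p$.

Now take any $L_r$ configuration with $p<r\le2$. The two-way links force players at the same location to have the same vector. The configuration is thus a map $v:K\to L_r$ such that

$$k_2-k_1\perp k_4-k_3\quad\Longrightarrow\quad v(k_2)-v(k_1)\perp v(k_4)-v(k_3).$$

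We show that $v$ is constant.

*Step 2: $v$ is affine.* Strict convexity of the norm gives the rule

$$u\perp w\ \text{ and }\ u+w\perp w\quad\Longrightarrow\quad w=0, \tag{9}$$

because $u$ and $u+w$ both minimise the norm on the same line.

Let $k_1,\dots,k_4$ be consecutive vertices of a rectangle in $K$ whose sides are parallel to the axes, or to the two diagonals. Adjacent sides are orthogonal in $\ell_p$ in both orders. Hence $u=v(k_2)-v(k_1)$ and $u'=v(k_3)-v(k_4)$ are each orthogonal to $v(k_3)-v(k_2)$ and to $v(k_4)-v(k_1)$. They are therefore orthogonal to the difference of these two vectors, which is $u'-u$. By (9), $u=u'$.

The rectangles parallel to the axes now give $v(i,j)=f(i)+g(j)$ for some functions $f,g$. The square with vertices $(i\pm1,j)$ and $(i,j\pm1)$ gives, at every interior point,

$$f(i+1)-2f(i)+f(i-1)=g(j+1)-2g(j)+g(j-1).$$

Call this vector $w$. Each increment of $f$ is orthogonal to every increment of $g$, and hence to $w$. The increments $f(i)-f(i-1)$ and $f(i+1)-f(i)$ differ by $w$, so (9) gives $w=0$. Thus

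$$v(i,j)=v(0,0)+ix+jy$$

for some $x,y\in L_r$.

*Step 3: $x=y=0$.* Since $\alpha^{p-1}=\beta$, the following relations hold in $\ell_p$:

$$(\alpha,\pm1)\perp(1,\mp\beta),\qquad(\pm1,\alpha)\perp(\mp\beta,1).$$

All these vectors are differences of points of $K$. Put $s=r-1\in(0,1]$. Applying (3) to the four corresponding relations in $L_r$ and adding gives $\int F(x,y)=0$, where

$$\begin{aligned}F(x,y)={}&(\alpha x+y)^{\langle s\rangle}(x-\beta y)+(\alpha x-y)^{\langle s\rangle}(x+\beta y)\\&+(\alpha y+x)^{\langle s\rangle}(y-\beta x)+(\alpha y-x)^{\langle s\rangle}(y+\beta x).\end{aligned}$$

We claim that $F$ is strictly positive on $\mathbb R^2\setminus\{0\}$. The computation is related to the convexity argument of [Hanner (1956)].

The function $F$ is even in each variable, so assume $x,y\ge0$. For $u,w\ge0$ let

$$\phi(u,w)=(u+w)^{\langle s\rangle}+(u-w)^{\langle s\rangle}.$$

This function is homogeneous of degree $s$ and positive for $u>0$. It is non-increasing in $w$, since it is continuous and for $w\ne u$ its derivative in $w$ is

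$$s\big((u+w)^{s-1}-|u-w|^{s-1}\big)\le0.$$

Collecting terms,

$$F(x,y)=x\big[\phi(\alpha x,y)-\beta\phi(x,\alpha y)\big]+y\big[\phi(\alpha y,x)-\beta\phi(y,\alpha x)\big].$$

We have $\phi(\alpha x,y)=\alpha^s\phi(x,y/\alpha)\ge\alpha^s\phi(x,\alpha y)$, and likewise with $x$ and $y$ interchanged. Therefore

$$F(x,y)\ge(\alpha^s-\beta)\big[x\,\phi(x,\alpha y)+y\,\phi(y,\alpha x)\big].$$

Since $r>p$, we have $\alpha^s>\beta$, which proves the claim.

It follows that $x=y=0$ almost everywhere. Every $L_r$ configuration with $p<r\le2$ is thus trivial, and $p(G)=p$. ∎
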